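# Certifying the Closest Histogram: Tight Sampling Bounds for Clear Matches

Claude

*Autonomous unpublished manuscript*

## Abstract

The HistSim algorithm of Macke, Zhang, Huang and Parameswaran samples $M$ histograms on $n$ bins to find the $k$ closest to a target in $\ell_1$. We determine how many independent samples its separation guarantee requires on *clear* inputs, where $k$ candidates equal the target and the rest are at distance at least $1/2$. The algorithm must remain correct on all inputs.

Take two candidates, error probability $1/100$ and tolerance at most $n^{-1/6}$. Then $O(\sqrt n)$ samples reveal the match, yet the optimal cost of stopping is $\Theta(n^{5/6}/\log^{2/3}n)$. If the candidates are pointwise at most a constant times the target, it is $\Theta(n^{9/14})$. For a uniform target, the second lower bound holds for every such input, on average over relabelings of each candidate's bins.

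Both results extend, up to constant factors, to all $k\le M/2$ and error probabilities $\delta\le\min\{1/100,1/M\}$, provided $kn/(M\log(1/\delta))$ is large and the tolerance is below an explicit threshold.

## 1. Introduction

A sampling system for histogram search has to find the best matches, and it has to know when it may stop. We show that stopping can cost polynomially more than finding, even when the answer is as obvious as it could be.

*Example: Comparing Stores.* An analyst asks which of two stores has a product mix closer to a reference mix over $n$ products. The first store follows the reference exactly, and the second is far from it. After $O(\sqrt n)$ samples, an identity test accepts the first and rejects the second.

The data still have another explanation. The first store could deviate slightly on every product, too slightly to notice. The second could deviate even less in total, but on a few products that keep recurring in the sample. The second store would then be the right answer, so the system cannot stop yet.

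**The Role of the Split Point.** HistSim [1] stops once it has confirmed that the chosen candidates lie below a split point $s$ and the others above it, up to a tolerance $\varepsilon$. It places $s$ midway between the two groups. Its P-values carry a factor $2^n$, so each nontrivial test needs $\Omega(n)$ samples.

Better distance estimators [9, 15] reduce this to $O(n/\log n)$ for constant gaps. No test can do better at a constant split point [2]. To gain more, the split point has to move.

**Key Challenges.**

*1. Unequal costs on the two sides.* Lowering $s$ makes a match harder to confirm and a non-match easier to dismiss. We need both costs exactly.

*2. Arbitrary algorithms.* A lower bound must cover adaptive algorithms that have no split point.

*3. Hard alternatives to easy inputs.* An input with no frequent bins must still be distinguished from inputs that have them.

**Our Contributions.** We give an algorithm, LowSplit, and matching lower bounds. The table shows the results for two candidates, $k=1$, $\delta=1/100$, $\varepsilon\le n^{-1/6}$ and large $n$. In every row one candidate is at distance at least $1/2$.

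| The other candidate | Optimal expected samples | Where |
|---|---|---|
| Equals the target, and both candidates are at most a constant times the target | $\Theta(n^{9/14})$ | Theorem 2 |
| Equals the target | $\Theta(n^{5/6}/\log^{2/3}n)$ | Theorem 1 |
| Is within $a$ of the target, for $n^{-0.48}\le a\le c$ with $c$ a small constant | $\Theta(na^{1/3}/\log n)$ | Theorem 3 |
| Equals the target, which is itself only sampled | $\Omega(n^{6/7}/\log^{4/7}n)$ and $O(n^{6/7})$ | Theorem 4 |

Theorems 1 and 2 also give the dependence on $M$, $k$ and $\delta$. In the range stated there, the cost of clear inputs is
$$k^{1/3}M^{2/3}n^{5/6}\log^{1/6}(1/\delta)$$
divided by an explicit logarithmic factor. In particular, it is not a sum of one term per candidate determined by that candidate's gap.

These results concern the separation guarantee, which is stage 2 of HistSim. Section 2.2 explains how reconstruction adds to the cost.

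**Related Work.** The closest results are the tolerant testing bounds of Canonne, Jain, Kamath and Li [2], for one distribution and thresholds fixed in advance. At our split point their tester already gives $O(n^{5/6})$ for two candidates. Optimizing a threshold, and changing two arms at once in a lower bound, are ideas from parametric bandits [6, 11]. To our knowledge the rates in the table are new, and no lower bound above order $\sqrt n$ was known for two candidates on clear inputs with a known target.

**Outline.** Section 2 states the problem. Section 3 gives the algorithm, Section 4 the lower-bound constructions, and Section 5 the theorems. Section 6 discusses earlier work, and Appendix A gives two extensions.

## 2. Problem Formulation

| Symbol | Meaning |
|---|---|
| $n,\ M,\ k$ | Numbers of bins, candidates and requested matches |
| $q,\ p_i,\ u$ | Target, candidate $i$, and the uniform distribution on $[n]$ |
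| $\tau_i$ (or $\tau$) | Distance $\lVert p_i-q\rVert_1$ |
| $\varepsilon,\ \delta,\ L$ | Tolerance, error probability, and $L=\ln(1/\delta)$ |
| $B,\ R$ | $B=M\sqrt{nL}$ and $R=kn/(ML)$ |
| $z(s)$ | Rescaled distance $s\sqrt{n/L}$ |

Throughout, $1\le k\le M/2$, $\varepsilon>0$ and $\delta\le\min\{1/100,1/M\}$. Only the upper bounds use $\delta\le1/M$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences.

### 2.1 Sampling Model

The algorithm is given $q$. At each step it chooses a candidate $i$ and receives an independent sample from $p_i$. This is the with-replacement model of [1, Theorem 1], after rare candidates have been pruned. The algorithm has no other access to the candidates.

**Definition 1 (Clear and flat inputs).** An input is *clear* if $k$ candidates equal $q$ and all others have $\tau_i\ge1/2$. A distribution $p$ is *$H$-flat* if $p(t)\le Hq(t)$ in every bin $t$. An input is $H$-flat if all its candidates are.

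### 2.2 Guarantee and Problem Statement

**Guarantee 1 (Separation [1]).** The output is a set $S$ of $k$ candidates with $\max_{i\in S}\tau_i-\min_{j\notin S}\tau_j<\varepsilon$.

An algorithm is *correct* if, on **every** input, it halts and meets Guarantee 1 with probability at least $1-\delta$.

**Problem 1.** Determine the *cost* of a class of inputs: the infimum, over correct algorithms, of the worst expected number of samples on that class.

If the input were promised to be clear and $L\le n$, identity tests would solve the problem with $O(B)$ samples [3]. We measure costs against this baseline.

HistSim also reconstructs the $k$ selected histograms, and the appendix of [1] allows a separate accuracy $\varepsilon_2$ for this step. Reconstruction adds $O(k(n+L)/\varepsilon_2^2)$ samples. For constant $\varepsilon_2$ and $M/k\ge n^{1/4}\ln n$, this is absorbed in the bound of Theorem 1. For $\varepsilon_2=\varepsilon$ it exceeds that bound, so our tightness claims do not cover that version.

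## 3. The LowSplit Algorithm

### 3.1 Algorithm Outline

LowSplit uses a split point $s$ and two tests.

- A *far test* passes a candidate with $\tau\le s$ with probability at most $\delta^4$.
- A *near test* passes a candidate with $\tau\ge s$ with probability at most $\delta^4$.

A test *recognizes* a candidate if it passes it with probability at least $1-\delta^4$.

The *fallback* learns every candidate to error below $\varepsilon/2$, with total failure probability at most $\delta/2$, and returns the empirical top $k$. It uses some finite number $N_0$ of samples.

> **LowSplit.** For rounds $r=1,\dots,N_0$, decide each test by the majority of $2r-1$ fresh runs:
>
> 1. Apply the far test to every candidate. Let $S$ be the set that does not pass.
> 2. If $|S|=k$, apply the near test to each member of $S$. If all pass, return $S$.
>
> If no round returns, run the fallback.

For exact matches, the near test is the identity tester of [3, Theorem 2]. It distinguishes $p=q$ from $\tau\ge s$, with error $\delta^4$, using $O((\sqrt{nL}+L)/s^2)$ samples. The next three subsections build the far tests.

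### 3.2 Product Tests

**Making the Target Uniform.** We use a reduction of Goldreich [7]. Put $q'=(q+u)/2$. Create $4n$ cells, and give bin $t$ its own $n_t=\lfloor4nq'(t)\rfloor\ge2$ of them.

First replace each sample by a uniform bin with probability $1/2$. Then send the resulting bin $t$ to a random one of its own cells with probability $n_t/(4nq'(t))\ge1/2$, and otherwise to a random unassigned cell.

This maps $q$ to the uniform distribution, maps distance $\tau$ into $[\tau/4,\tau]$, and preserves $H$-flatness. In Lemmas 1–3 we may therefore assume $q=u$, at the price of dividing the far distance by $4$.

**The Statistic.** Take two independent samples, each of size $\mathrm{Poi}(n\lambda)$. Their bin counts $X_t,X'_t$ are independent $\mathrm{Poi}(\mu_t)$ variables, where
$$\mu_t=n\lambda p(t),\qquad \sum_t|\mu_t-\lambda|=n\lambda\tau .$$

**Lemma 1 (Product test).** Let $\psi:\mathbb N^2\to[-\frac12,\frac12]$ and $\psi_t=\psi(X_t,X'_t)$. Suppose $\mathbb E\psi_t\le\theta|\mu_t-\lambda|$ for every value of $\mu_t$, where $\theta\ge0$. Put $K=\theta n\lambda a+4L$, and pass when $\prod_t(1+\psi_t)\ge e^K$.

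(i) If $\tau\le a$, the test passes with probability at most $\delta^4$.

(ii) If $\sum_t(\mathbb E\psi_t-2\mathbb E\psi_t^2)\ge2K$, it passes with probability at least $1-\delta^4$.

*Proof.* In (i), the product has mean at most $e^{\theta n\lambda a}$, and we apply Markov's inequality. In (ii), we use $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$. The reciprocal of the product thus has mean at most $e^{-2K}$, and it exceeds $e^{-K}$ with probability at most $e^{-K}\le\delta^4$. ∎

### 3.3 Dismissing Arbitrary Candidates

**Lemma 2 (General test).** Let $b\le1$, $a\le cb^2$ and $z=z(a)\ge C$. One can distinguish $\tau\le a$ from $\tau\ge b$, with error $\delta^4$, using $O\big(na/(b^2\ln z)\big)$ expected samples.

*Proof.* Set $D=\ln z\ge1$ and $\lambda=Aa/(b^2D)$, where $A$ is a large constant chosen below. The hypothesis $a\le cb^2$ lets us assume $D\lambda\le1/4$.

Let $\Lambda_x(D)=\sum_i\binom xi(-D)^i/i!$ be the Laguerre polynomial. For $X\sim\mathrm{Poi}(\mu)$,
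$$g(\mu):=\mathbb E\Lambda_X(D)=\sum_{i\ge0}\frac{(-D\mu)^i}{(i!)^2}=J_0(2\sqrt{D\mu}),$$
where $J_0$ is the Bessel function. We use these classical bounds, valid for $y>0$ [14]:
$$|\Lambda_x(y)|\le e^{y/2},\qquad |J_0(y)|\le\min\{1,\sqrt{2/(\pi y)}\},\qquad |J_0'(y)|\le y/2 .$$

They give $|g'|\le D$, and hence $g(\lambda)\ge3/4$. For $D\mu\le1$, the alternating series gives $-g'(\mu)\ge D/2$. For $D\mu\ge1$, we have $g(\mu)\le1/\sqrt\pi$. So $G(\mu)=g(\mu)-g(\lambda)$ satisfies
$$\tfrac16\min\{1,D|\mu-\lambda|\}\le|G(\mu)|\le\min\{2,D|\mu-\lambda|\}.\tag{1}$$

Define
$$Y(x)=\Lambda_x(D)-g(\lambda),\qquad \psi(x,x')=\eta Y(x)Y(x'),\qquad \eta=\kappa b^2e^{-2D},$$
with $\kappa$ a small constant. Then $|\psi|\le4\eta e^D\le1/2$ and $\mathbb E\psi_t=\eta G(\mu_t)^2$. By (1), Lemma 1 applies with $\theta=2\eta D$. Since $\eta na^2/b^2=\kappa L$, its threshold is $K=(2A\kappa+4)L$.

Now suppose $\tau\ge b$. The bins with $\mu_t<\lambda$ have total deficit at least $n\lambda b/2$. By (1) and Cauchy–Schwarz,
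$$\Gamma:=\sum_tG(\mu_t)^2\ge nD^2\lambda^2b^2/144 .$$
Separating $X=0$ from $X\ge1$, and using $\min\{1,\mu\}\le\lambda+6|G(\mu)|$, we get
$$\mathbb EY(X)^2\le(D\lambda)^2+4e^D\min\{1,\mu\}\le e^D(5\lambda+24|G(\mu)|).$$
Therefore
$$\sum_t\mathbb E\psi_t^2\le C\eta^2e^{2D}(n\lambda^2+\Gamma)\le C\kappa\eta\Gamma\le\eta\Gamma/4,$$
for a choice of $\kappa$ that does not depend on $A$. The sum in Lemma 1(ii) is then at least $\eta\Gamma/2\ge A^2\kappa L/288$. This exceeds $2K$ for large $A$. The expected number of samples is $2n\lambda$. ∎

### 3.4 Dismissing Flat Candidates

A far candidate produces too many pairs of equal samples. A near candidate can imitate this only through a few frequent bins, and those bins also produce triples. The next test rewards pairs and penalizes triples.

**Lemma 3 (Flat test).** Let $H\ge2$, $s\le c/H$ and $z=z(s)\ge C$. There is a far test at $s$ that uses $O(\sqrt{nL}\,z^{1/3})$ expected samples and recognizes every $H$-flat candidate with $\tau\ge1/2$. Its guarantee for $\tau\le s$ does not assume flatness.

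*Proof.* Let $\kappa=10^{-6}$ and let $A$ be a large constant. Set
$$\lambda=A(sL/n)^{1/3}=Asz^{-2/3},\qquad \eta=\kappa\lambda/s .$$
The hypotheses make $\eta$ and $H\lambda/\eta$ as small as we wish. In particular, $H\lambda\le\eta\le1/68$. Define
$$Y(x)=\mathbf 1\{x\ge1\}-(1-e^{-\lambda}),\qquad \psi(x,x')=\eta Y(x)Y(x')-\tfrac14\mathbf 1\{x\ge3\}.$$
Then $|\psi|\le1/2$. A bin of mean $\mu$ has
$$\mathbb E\psi=\eta(e^{-\lambda}-e^{-\mu})^2-\tfrac14\Pr(X\ge3).$$

If $|\mu-\lambda|\le68\eta$, this is at most $68\eta^2|\mu-\lambda|$. Otherwise $\mu>\lambda$, and $w=\min\{\mu,1\}$ is at least $68\eta$. Since $\Pr(X\ge3)\ge w^3/17$, we then have $\mathbb E\psi\le\eta w^2-w^3/68\le0$. So Lemma 1 applies with $a=s$ and $\theta=68\eta^2$, and its threshold is $K=68\kappa\,\eta n\lambda^2+4L$.

Now take an $H$-flat candidate whose distance, after the reduction, is at least $1/8$. Then
$$V:=\sum_t(\mu_t-\lambda)^2\ge n\lambda^2/64,\qquad \sum_t\mu_t^2=V+n\lambda^2\le65V .$$
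As $\mu_t\le H\lambda\le1$, each bin satisfies
$$(e^{-\lambda}-e^{-\mu_t})^2\ge e^{-2}(\mu_t-\lambda)^2,\qquad \mathbb EY(X_t)^2\le\mu_t+\lambda^2,\qquad \Pr(X_t\ge3)\le H\lambda\mu_t^2 .$$
Consequently
$$\sum_t(\mathbb E\psi_t-2\mathbb E\psi_t^2)\ge V(\eta e^{-2}-C\eta^2-CH\lambda)\ge\frac{\eta V}{10}\ge\frac{\eta n\lambda^2}{640}.$$
Since $\eta n\lambda^2=\kappa A^3L$, this exceeds $2K$ for large $A$. Finally, $n\lambda=A\sqrt{nL}\,z^{1/3}$. ∎

### 3.5 Overall Correctness and Cost

**Lemma 4.** LowSplit is correct. Suppose its tests use $m_{\rm far}$ and $m_{\rm near}$ expected samples. Consider an input on which $k$ candidates have $\tau\le s$ and are recognized by the near test, while the others are recognized by the far test. On this input LowSplit uses $O(Mm_{\rm far}+km_{\rm near})$ expected samples.

*Proof.* A majority in round $r$ turns an error bound $\delta^4$ into $(4\delta^4)^r$. A round has at most $2M$ tests. So the probability that a far test ever passes a candidate with $\tau\le s$, or a near test one with $\tau\ge s$, is at most
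$$\sum_{r\ge1}2M(4\delta^4)^r\le\delta/2 .$$
Outside this event, a set returned in any round is exactly the top $k$. The fallback adds error at most $\delta/2$.

On the stated input, round $r$ fails to return with probability at most $2M(4\delta^4)^r\le2^{-r}$. Round $r$ costs $O(r(Mm_{\rm far}+km_{\rm near}))$, and the fallback contributes at most $N_02^{-N_0}\le1$. Summing over rounds gives the claim. ∎

## 4. Lower Bounds

In this section $q=u$ and $n/L\ge C$.

### 4.1 Changing Two Candidates at Once

View the samples of a candidate as an infinite stream. A *tape* is a prefix of the stream, of random finite length. The law of a tape includes the randomness in the choice of the candidate.

**Definition 2 (Disguise).** A random distribution $p$ has a *disguise of size $m$ in a class $\mathcal C$* if there are a random distribution $p'$, and tapes for $p$ and $p'$, such that:

1. The tape of $p$ has length at least $m$ with probability at least $0.99$.
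2. We have $p'\in\mathcal C$ with probability at least $1-\delta$.
3. The law of the tape of $p$ is within total variation $0.01$ of a law $\mathsf P$ with $\mathrm{KL}(\mathsf P\|\mathsf Q)\le L/10$, where $\mathsf Q$ is the law of the tape of $p'$.

**Lemma 5 (Swap).** Let $\varepsilon\le s$. Draw the candidates independently, in such a way that $[k]$ is always the only valid output. Suppose that

- each $i\le k$ has a disguise of size $m_1$ in $\{\tau\ge2s\}$, and
- each $j>k$ has a disguise of size $m_2$ in $\{\tau\le s\}$.

Then every correct algorithm takes at least $\frac1{10}\min\{km_1,(M-k)m_2\}$ expected samples.

*Proof.* Suppose not. Then some $i\le k$ receives at most $m_1/10$ expected samples, and some $j>k$ receives at most $m_2/10$.

Let $E$ be the event that the algorithm returns $[k]$ without reading past the tapes of $i$ and $j$. It is determined by these two tapes, the other streams and the algorithm's coins. By Markov's inequality, $\Pr(E)\ge1-\delta-0.2-0.02$. Replacing the two tape laws by their laws $\mathsf P$ leaves $\Pr(E)\ge1/2$.

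Now replace both candidates by their disguises. With probability at least $1-2\delta$ we have $\tau_i-\tau_j\ge s\ge\varepsilon$, so $[k]$ is invalid. Correctness gives $\Pr(E)\le3\delta$.

The divergence between the two experiments is at most $L/5$. By data processing it is at least $\frac12\ln\frac1{3\delta}-\ln2$. This exceeds $L/5$ because $L\ge\ln100$, a contradiction. ∎

### 4.2 Poisson Tapes

Given a law $\nu$ on $[0,\infty)$, draw independent *intensities* $v_1,\dots,v_n\sim\nu$. Let $\bar v$ be their average and set $p(t)=v_t/(n\bar v)$, or $p=u$ if $\bar v=0$.

Take a tape of length $\mathrm{Poi}(\lambda n\bar v)$. Its bin counts are independent, each with law
$$P_\nu(x)=\int e^{-\lambda v}\frac{(\lambda v)^x}{x!}\,d\nu(v).$$
Given the counts, the order of the tape is uniform. The divergence between two such tapes is therefore $n\,\mathrm{KL}(P_\nu\|P_{\nu'})$.

In each construction below, the original candidate has $\bar v\ge0.45$, and $n\lambda$ is large. So condition 1 of Definition 2 holds with $m=n\lambda/4$.

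We use two consequences of the triangle inequality. First,
$$\tau\le\frac2n\sum_t|v_t-1|.\tag{2}$$
Second, if at least $\alpha n$ intensities equal $1+\beta$ and at least $\alpha n$ equal $1-\beta$, then
$$\tau\ge2\alpha\beta/\bar v.\tag{3}$$
We also use a Chernoff bound. If $T$ is a sum of independent variables in $[0,h]$ and $\mathbb ET\le m$, then
$$\Pr(T\ge2m)\le e^{-m/(3h)}.\tag{4}$$

**Lemma 6 (Moments).** Let $\nu,\nu'$ be laws on $[0,h]$ with second moments at most $W$. Suppose their moments of order less than $d$ agree, where $d\ge3$, and that $P_\nu\le K_0P_{\nu'}$ pointwise. Then
$$\mathrm{KL}(P_\nu\|P_{\nu'})\le\frac{K_0W}{h^2}\sum_{r\ge d}\frac{(2\lambda h)^r}{r!}.$$

*Proof.* We have
$$\mathrm{KL}(P_\nu\|P_{\nu'})\le\sum_x\frac{(P_\nu(x)-P_{\nu'}(x))^2}{P_{\nu'}(x)}\le K_0\sum_x|P_\nu(x)-P_{\nu'}(x)| .$$
Let $\Delta_r$ be the difference of the $r$th moments. Expanding $e^{-\lambda v}$ bounds the last sum by
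$$\sum_{x,i}\frac{\lambda^{x+i}|\Delta_{x+i}|}{x!\,i!}=\sum_r\frac{(2\lambda)^r|\Delta_r|}{r!}.$$
Finally, $\Delta_r=0$ for $r<d$, and $|\Delta_r|\le Wh^{r-2}$ otherwise. ∎

### 4.3 Disguising a Match

The first disguise is a variant of Paninski's construction [12].

**Lemma 7.** For $s\le1/10$, the distribution $u$ has a disguise of size $\Omega(\sqrt{nL}/s^2)$ in $\{\tau\ge2s\}$.

*Proof.* Put $\beta=10s$ and $\lambda=\sqrt{L/n}/(3\beta^2)$. Let $\nu'$ give mass $1/2$ to $1$ and mass $1/4$ to each of $1\pm\beta$. Except with probability $2e^{-cn}\le\delta$, each of $1\pm\beta$ occurs at least $n/5$ times. Since $\bar v\le2$, (3) then gives $\tau\ge2s$.

Let $P=\mathrm{Poi}(\lambda)$, and let $Q$ be the equal mixture of $\mathrm{Poi}(\lambda(1\pm\beta))$. Then $P_{\nu'}=(P+Q)/2\ge P/2$, so
$$\mathrm{KL}(P\|P_{\nu'})\le\tfrac12\chi^2(Q\|P)=\tfrac12\big(\cosh(\lambda\beta^2)-1\big)\le\frac L{18n}.\qquad∎$$

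### 4.4 Disguising Every Flat Non-Match

**Lemma 8.** Fix $H\ge2$. Let $s$ be small enough and $z=z(s)$ large enough in terms of $H$. Take any $H$-flat $p$ with $\tau\ge1/2$, and permute its bins uniformly at random. The result has a disguise of size $\Omega_H(\sqrt{nL}\,z^{1/3})$ in $\{\tau\le s\}$.

*Proof.* Let $\nu$ be the empirical law of the numbers $np(t)$. It has mean $1$ and some variance $V\in[1/4,H]$. Put $h=8H/s$, and define
$$\nu'(0)=\frac Vh,\qquad \nu'(h)=\frac V{h(h-1)},$$
with the remaining mass at $1$. This law also has mean $1$ and variance $V$, and it has $\mathbb E|v-1|=2V/h\le s/4$. By (2) and (4), it yields $\tau\le s$ except with probability $e^{-z^2L/(96H)}\le\delta$.

Set $\lambda=c_H(sL/n)^{1/3}$ for a small constant $c_H$. Then $\lambda h=8Hc_Hz^{-2/3}\le1$. We have $P_\nu(x)\le(\lambda H)^x/x!$ for all $x$, while
$$P_{\nu'}(x)\ge\frac{\lambda^x}{2e\,x!}\quad(x\le2),\qquad P_{\nu'}(x)\ge\frac{\lambda^xh^{x-2}}{4e\,x!}\quad(x\ge3).$$
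Thus $P_\nu\le4eH^2P_{\nu'}$. Lemma 6 with $d=3$ gives
$$n\,\mathrm{KL}(P_\nu\|P_{\nu'})=O_H(n\lambda^3/s)\le L/10 .$$

It remains to compare permuted intensities with independent ones. Han and Niles-Weed [8, Corollary 1.3(4)] prove the following. Randomly permute $n$ Poisson means lying in $[0,w]$, with $w\le1$, and draw the counts independently. Then the $\chi^2$ divergence of the count vector from the product of its marginals is $O(w^2)$, uniformly in $n$.

Here $w=\lambda H$ is as small as we wish. So a tape of length $\mathrm{Poi}(n\lambda)$ from the permuted $p$ is within total variation $0.01$ of the tape generated by $\nu$. ∎

### 4.5 The Hardest Non-Matches

**Lemma 9.** Let $b\le1/2$, $a\le cb^2$ and $z=z(a)\ge C$. There is a random distribution in $\{\tau\ge b\}$ with a disguise in $\{\tau\le a\}$, and a random distribution in $\{\tau\le a\}$ with a disguise in $\{\tau\ge b\}$. Both disguises have size
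$$\Omega\!\left(\frac{na}{b^2\ln(z/b)}\right).$$

*Proof.* Put
$$\beta=2b,\qquad \rho=\frac a{40\beta^2},\qquad D=\lceil4\ln(z/b)\rceil,\qquad h=\frac{2D^2}\rho .$$
The hypothesis makes $\rho$ as small as we wish.

*Step 1: Two laws with equal moments.* Take as nodes $-\beta$, $0$, $\beta$ and the *spikes* $y_r=r^2/\rho$ for $1\le r\le D$. Give node $y$ the weight
$$w(y)=\frac{(-1)^D\beta^2\prod_ry_r}{\prod_{y'\ne y}(y-y')}.$$
This is a multiple of the divided difference on $D+3$ nodes, so it annihilates polynomials of degree at most $D+1$. Direct calculation gives
$$w(0)=-1,\qquad w(\pm\beta)=\tfrac12\prod_r(1\mp\beta/y_r)^{-1}=\tfrac12+O(\rho),$$
$$|w(y_r)|=\frac{\beta^2}{y_r^2-\beta^2}\cdot\frac{2(D!)^2}{(D-r)!\,(D+r)!}\le\frac{3\beta^2}{y_r^2},\qquad |w(y_1)|\ge\beta^2\rho^2 .$$

Let $w_+$ and $w_-$ be the positive and negative parts of $w$, and let $\zeta$ be the restriction of $|w|$ to the spikes. The measures $w_++\zeta$ and $w_-+\zeta$ have the same total mass $Z$, with $1\le Z\le1+O(\rho^2)$.

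Divide them by $Z$ and shift them by $1$. This gives laws $\nu_{\rm far}$ and $\nu_{\rm near}$, respectively, on $[0,h]$. Their moments agree through order $D+1$, and their second moments are $O(D)$.

*Step 2: Distances.* Under either law, spikes contribute at most $\sum_r6\beta^2/y_r\le a/4$ to $\mathbb E|v-1|$. By (4), their contribution to $\sum_t|v_t-1|$ is at most $na/2$, except with probability
$$e^{-na/(12h)}\le\exp\big(-cL(z/b)^2/D^2\big)\le\delta/2 .$$
For $\nu_{\rm near}$, (2) then gives $\tau\le a$.

For $\nu_{\rm far}$, each of $1\pm\beta$ occurs at least $0.45n$ times, except with probability $2e^{-cn}\le\delta/2$. Together with the spike bound this gives $0.45\le\bar v\le1.2$, and (3) gives $\tau\ge b$.

*Step 3: Divergence.* Take any $\lambda\le\lambda_0:=D/(2e^2h)$. Both laws give mass at least $1/3$ to $[1,2]$ and mass at least $\beta^2\rho^2/2$ to $1+y_1$. Both count laws are therefore at least
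$$c\,\frac{\lambda^x}{x!}\,(1+\beta^2\rho^{2-x}).$$

The non-spike part of either count law is at most $\lambda^x(1+\beta)^x/x!$. If $x\le2/\beta$, then $(1+\beta)^x\le e^2$. If $x>2/\beta$, then $x\ge3$, and for $\rho\le1/18$ we have
$$\beta^2\rho^{2-x}\ge4x^{-2}\rho^{2-x}\ge2^x\ge(1+\beta)^x .$$
The spike parts of the two laws are within a factor $2$ of each other. Hence the two count laws are within a constant factor pointwise.

Lemma 6 now bounds the divergence between the tapes, in either direction, by
$$Cn\,\frac D{h^2}\sum_{r\ge D+2}\Big(\frac{2e\lambda h}r\Big)^r\le Cn\rho^2e^{-D}\le\frac{CL}{z^2}\le\frac L{10}.$$

To finish, take $\lambda=\lambda_0$. Generate the original candidate from one law, conditioned on its good event in Step 2. The conditioning changes the tape law by at most $\delta\le0.01$. Generate the disguise from the other law. Its size is $n\lambda_0/4=\Omega(na/(b^2D))$. ∎

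## 5. Tight Bounds

Write $z=z(s)$. The preceding sections give three costs at split point $s$.

| Task | Order of total cost | Upper bound | Disguise |
|---|---|---|---|
| Confirm $k$ exact matches | $BR/z^2$ | [3] | Lemma 7 |
| Dismiss arbitrary non-matches | $Bz/\ln z$ | Lemma 2 | Lemma 9 |
| Dismiss flat non-matches | $Bz^{1/3}$ | Lemma 3 | Lemma 8 |

By Lemma 4, LowSplit pays the sum of the confirmation and dismissal costs. By Lemma 5, every correct algorithm pays at least their minimum. It remains to balance them.

**Theorem 1 (Clear inputs).** Let $R\ge C$ and $\varepsilon\le s_1:=(R\ln R)^{1/3}\sqrt{L/n}$. The cost of clear inputs is
$$\Theta\!\left(\frac{BR^{1/3}}{\ln^{2/3}R}\right)=\Theta\!\left(\frac{k^{1/3}M^{2/3}n^{5/6}L^{1/6}}{\ln^{2/3}R}\right).$$
The upper bound holds for every target, and the lower bound holds for the uniform target.

*Proof.* Take $s=s_1$. Then $z=(R\ln R)^{1/3}$ is large. Since $n/L\ge R$, the split $s\le R^{-1/6}\ln^{1/3}R$ is small. So Lemma 7 applies, as do Lemmas 2 and 9 with $(a,b)=(s,1/2)$. Both $R/z^2$ and $z/\ln z$ are $\Theta(R^{1/3}/\ln^{2/3}R)$. Apply Lemmas 4 and 5, using $M-k\ge M/2$. ∎

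**Theorem 2 (Every flat clear input).** Fix $H\ge2$. Let $R$ be large enough in terms of $H$, and let $\varepsilon\le s_2:=R^{3/7}\sqrt{L/n}$. Put
$$\Phi=BR^{1/7}=k^{1/7}M^{6/7}n^{9/14}L^{5/14}.$$

(i) LowSplit uses $O(\Phi)$ expected samples on every $H$-flat clear input.

(ii) Take any correct algorithm and any $H$-flat clear input with uniform target. Relabel the bins of each candidate independently and uniformly at random. Then the algorithm uses $\Omega_H(\Phi)$ expected samples.

*Proof.* Take $s=s_2\le R^{-1/14}$, so that $z=R^{3/7}$ and $R/z^2=z^{1/3}=R^{1/7}$. Part (i) follows from Lemmas 3 and 4. Part (ii) follows from Lemmas 5, 7 and 8. ∎

The phenomenon does not depend on the match being exact.

**Theorem 3 (Approximate matches).** Let $M=2$, $k=1$, $(L/n)^{0.49}\le a\le c$ and $\varepsilon\le a^{1/3}$. Consider inputs with one distance at most $a$ and the other at least $1/2$. Their cost is
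$$\Theta\!\left(\frac{na^{1/3}}{\ln(n/L)}\right).$$

*Proof.* Take $s=a^{1/3}$, so that $a/s^2=s$. For the upper bound, use Lemma 2 with $(s,1/2)$ as the far test and with $(a,s)$ as the near test, and apply Lemma 4. For the lower bound, use Lemma 9 with $(a,2s)$ for the first candidate and with $(s,1/2)$ for the second, and apply Lemma 5. Since $z(a)\ge(n/L)^{0.01}$, every logarithm involved is $\Theta(\ln(n/L))$. ∎

If this form of input were promised, Lemma 2 would solve the problem with $O(na/\ln(n/L))$ samples. Correctness on all inputs thus replaces $a$ by its cube root.

**The Restriction on the Tolerance.** Some restriction on $\varepsilon$ is necessary. On a clear input, an algorithm can locate the matches by identity tests and then confirm that each has $\tau<\varepsilon$, which already implies separation. With rounds as in Lemma 4, this costs $O(B+k\sqrt{nL}/\varepsilon^2)$. That is below the bounds of Theorems 1 and 2 once $\varepsilon$ exceeds a large multiple of $s_1$ or $s_2$, respectively.

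## 6. Related Work

**Histogram Matching.** The problem, the separation guarantee and the use of rounds around a split point come from [1]. That paper observes that its deviation bound is optimal for learning one histogram. It gives no lower bound for separation.

**Testing and Estimation.** Identity testing is settled in [3, 12], and distance estimation is studied in [9, 15]. Canonne et al. [2] determine the cost of tolerant testing up to a logarithmic factor, at constant error; see also [10]. Lemmas 2 and 9 are versions of their bounds, in the range we need, with the logarithm and the confidence tracked. Fawzi et al. [5] study sequential tests that stop early on far inputs. Rejecting equality, as those tests do, does not by itself order two candidates.

**Bandits.** Optimized thresholds appear in the analysis of KL-LUCB [11], and two-arm alternatives underlie the lower bound of [6]. Those results treat one-parameter families. Tran-Thanh and Yu [18] select arms by general functionals using estimation and elimination.

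**Techniques.** Moment matching with Poisson mixtures follows [2, 15, 16]. Bessel and Laguerre functions appear in related estimators in [17]. Lemma 1 is a standard test by betting [13], and collision counting goes back to [19].

## 7. Conclusion and Future Work

For large $n$ and small tolerance, separating clear inputs costs polynomially more than identity testing and polynomially less than HistSim. The optimum is reached by placing the split point close to the matches. Our bounds are asymptotic, and we make no claim about running times at the bin counts in the experiments of [1]. Theorem 2 determines the cost of each flat clear input with uniform target, up to relabeling. A comparable description of each non-flat input remains open.

## Appendix A. Extensions

### A.1 A Sampled Target

In the motivating queries of [1], the target is another slice of the same table. Suppose now that $q$ is available only through samples, which count toward the cost.

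**Theorem 4.** Let $M=2$, $k=1$, $\delta=1/100$ and $\varepsilon\le n^{-1/7}$. With a sampled target, the cost of clear inputs is $O(n^{6/7})$ and $\Omega(n^{6/7}/\ln^{4/7}n)$.

*Proof. Upper bound.* By [2, Theorem 2.2], for $b\le1$ and $a\le cb$, one can distinguish distance at most $a$ from distance at least $b$ between two unknown distributions, with error $1/5$, using
$$O\!\left(\frac{na^2}{b^4}+\frac{na}{b^2}+\frac{\sqrt n}{b^2}+\frac{n^{2/3}}{b^{4/3}}\right)$$
samples. Take $s=n^{-1/7}$. The tests $(s,1/2)$ and $(0,s)$ each cost $O(n^{6/7})$, also after amplification to error $\delta^4$. Lemma 4 applies, with a fallback that learns all three distributions to error below $\varepsilon/4$.

*Lower bound.* Take $s=n^{-1/7}\ln^{3/7}n$ and $\lambda=cs/\ln n$. We give each bin an independent triple of intensities for $(q,p_1,p_2)$, in an original and an alternative experiment. The first group of bins uses the heavy-bin masking of [4].

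- *The first $\lfloor n/4\rfloor$ bins.* With probability $\lambda$, all three intensities are $1/\lambda$. Otherwise they are $(1,1,1)$ in the original, and $(1,1\pm11s,1)$ with a fair sign in the alternative.
- *The remaining bins.* The intensities are $(1,1,v)$. Here $v\sim\nu_{\rm far}$ in the original and $v\sim\nu_{\rm near}$ in the alternative, using Lemma 9 with $(a,b)=(s,1/2)$.

Normalize each vector and take Poisson tapes as in Section 4.2. The following statements hold with probability $1-o(1)$.

Each vector sums to $(5/4+o(1))n$, and each tape has length at least $n\lambda$. In the original, $p_1=q$, while $p_2$ vanishes on bins of $q$-mass $0.3+o(1)$. So that input is clear. In the alternative, the arguments for (2) and (3) give $\tau_2\le s$ and $\tau_1\ge(11/5-o(1))s\ge2s$.

The second group of bins contributes divergence at most $L/10$, by Step 3 of Lemma 9. For a bin in the first group, let $P$ and $Q$ be the original and alternative laws of its counts $(x_0,x_1,x_2)$. Let $\pi$ be the $\mathrm{Poi}(\lambda)$ mass function. The heavy case gives the first bound below, and a second-order Taylor expansion in the Poisson mean gives the second:
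$$Q\ge\frac{\lambda e^{-3}}{x_0!\,x_1!\,x_2!},\qquad |P-Q|\le\pi(x_0)\,\pi(x_2)\,\frac{2(11\lambda s)^2}{\max\{x_1-2,0\}!}.$$
Since $\sum_xx!\,\pi(x)^2\le1$, we get $\chi^2(P\|Q)=O(\lambda^3s^4)$. The first group thus contributes $O(n\lambda^3s^4)=O(c^3)\le L/10$.

Suppose a correct algorithm used at most $n\lambda/10$ expected samples on every clear input. It would return candidate 1 within the three tapes with probability at least $1/2$ in the original, and at most $3\delta$ in the alternative. This is the contradiction of Lemma 5. Finally, $n\lambda=cn^{6/7}/\ln^{4/7}n$. ∎

### A.2 Growing Flatness

Letting $H$ grow interpolates between Theorems 1 and 2.

**Corollary 5.** Under the hypotheses of Theorem 1, for every $H\ge2$, the cost of $H$-flat clear inputs is
$$B\cdot\min\big\{R^{1/3},\ \max\{R^{1/7},\ kH^2/M\}\big\}$$
up to a factor $(\ln R)^{O(1)}$.

*Proof.* The confirmation cost at split point $s$ is $BR/z^2=Bk/(Ms^2)$.

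For the upper bound, suppose first that $c/H\ge s_1$. Lemmas 3 and 4 with $s=\min\{s_2,c/H\}$ give cost $O(B(R^{1/7}+kH^2/M))$. Otherwise $kH^2/M=\Omega(R^{1/3}/\ln^{2/3}R)$, and Theorem 1 gives the same bound. Theorem 1 also gives the cap $O(BR^{1/3})$ in both cases.

For the lower bound, Theorem 2 applied to a $2$-flat input gives $\Omega(BR^{1/7})$. Put $s=\max\{s_1,C\ln^2R/H\}$. If $s>s_2$, then $kH^2/M=O(R^{1/7}\ln^4R)$ and we are done.

Otherwise, apply Lemma 9 with $(s,1/2)$. Its far candidate has intensities at most $h=O(\ln^2R/s)$ and has $\bar v\ge0.45$, so it is $H$-flat. Since $s\ge s_1$, the confirmation cost is at most a constant times the dismissal cost. Lemmas 5 and 7 then give $\Omega(Bk/(Ms^2))$, which is at least $B\min\{R^{1/3},kH^2/M\}/(\ln R)^{O(1)}$. ∎
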